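\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M^N}
\newcommand{\K}{\mathbb K^N}

\title{A harmonic bound on solidarity for stable allocation rules\\ in Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much solidarity is compatible with the incentive to keep one's links in component additive network games. In a monotone game, the $\alpha$-component-wise egalitarian Myerson value secures each player the fraction $1-\alpha$ of the per capita worth of her component. For $\alpha<1$, however, it can reward a player for deleting a link. We ask for the largest fraction that a component balanced rule can secure without ever giving such a reward. For $n$-player games that are monotone and convex in links, the answer is exactly $1/(2H_n-3+2/n)$, where $H_n$ is the harmonic number. A linear and anonymous rule attains it. For all monotone games, where we do not require linearity, the answer lies between $(1/12-o(1))/\ln n$ and $(2/5+o(1))/\ln n$. We also characterize the feasible guarantees that are non-increasing in the size of the component, exactly on the first class and up to a constant factor on the second.
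\end{abstract}

\section{Introduction}
We study the limits of solidarity in the network games of Jackson and Wolinsky \cite{JW}. In these games each component of a network produces a worth, and a component balanced allocation rule divides it among the members of that component. The Myerson value \cite{Myerson,JW} pays nothing to a member who contributes nothing, whereas component-wise equal division \cite{JW,Slikker07} ignores contributions. Borkotokey, Goala, Kakoty and Boruah \cite{BGKB} mix the two with weights $\alpha$ and $1-\alpha$. They study the resulting $\alpha$-component-wise egalitarian Myerson value, or $\alpha$-CEM value, through axioms and a bidding mechanism. It is the network counterpart of the egalitarian Shapley values studied in \cite{BFJ,CH13,CH14}.

One motivation given in \cite{BGKB} is a transport corridor whose non-productive members should be paid so that the network is sustained. The designer is free to choose any $\alpha$. But a corridor can be cut. A member who closes the link behind her keeps her access to the productive end and has fewer players to share with. Myerson \cite{Myerson} calls a rule \emph{stable} if no player can gain by deleting one of her links, and proves that his value is stable for superadditive games. The $\alpha$-CEM value loses this property for every $\alpha<1$. This raises the question whether a better rule could offer the same solidarity and remain stable, and if not, how much it could offer.

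In this paper we answer the question for component additive games with $n$ players. Say that a rule has \emph{solidarity level} $\sigma$ if every player receives at least $\sigma$ times the per capita worth of her component. Write $H_n=1+\frac12+\dots+\frac1n$.
\begin{itemize}
\item On games that are monotone and convex in links, the highest level of a component balanced stable rule is exactly $1/(2H_n-3+2/n)$ (Theorems \ref{thm:bound} and \ref{thm:convex}). The upper bound assumes neither linearity nor anonymity, and the rule that attains it has both properties.
\item On all monotone games, the highest level still has order $1/\ln n$, but with a strictly smaller constant (Theorem \ref{thm:monotone}). Most of our work goes into constructing a rule with this level.
\item Fix $\alpha\in(0,1)$. Under any component balanced rule of level $1-\alpha$ on monotone games, some player in some network can multiply her payoff by $\Omega(\ln n)$ by deleting one link, and this order is attained. Under the $\alpha$-CEM value the factor is at least $n/3$ (Theorem \ref{thm:approx}).
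\end{itemize}

Several earlier results are related. The conflict between pairwise stability and efficiency in \cite{JW} arises in games in which links can destroy worth. The conflict found here persists when every link is strictly productive. Stability in Myerson's sense is used in the study of link formation under the name of link monotonicity \cite{DNT}. B\'eal, R\'emila and Solal \cite{BRS} compare the Myerson value with component-wise egalitarian rules through the effects of deleting a link. Closest in spirit is the work of Zhang and Zhao \cite{ZZ}, who use weights depending on the distance from given initial players to make it optimal to invite one's neighbours. Their fairness condition compares an inviter with her invitee. Our model has no initial players, and our guarantee covers every member, including those who neither produce nor connect anyone. We know of no earlier bound, in either direction, on the positive solidarity levels that stable rules can reach. The ideas borrowed in our constructions are credited where they are used.

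Section \ref{sec:model} sets up the model. Section \ref{sec:char} proves the harmonic bound and characterizes the feasible guarantees for convex games. Section \ref{sec:mono} treats monotone games, and Section \ref{sec:concl} concludes.

\section{Model Formulation}\label{sec:model}
Our notation mostly follows \cite{BGKB}.
\begin{itemize}
\item \textit{Players and networks}\\
The player set is $N=\{1,\dots,n\}$, with $n\ge3$. A network $g$ is a set of undirected links $ij$, and $\mathbb G^N$ is the set of networks. We write $L_i(g)$ for the links of $i$, $g\pm ij$ for adding or deleting a link, and $g|_S=\{ij\in g: i,j\in S\}$. The players with at least one link form the set $N(g)$, of size $n(g)$. The others are isolated.

\item \textit{Components}\\
The set $C(g)$ consists of the maximal connected non-empty subnetworks of $g$. Every player counts as connected to herself.

\item \textit{Component additive games}\\
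The class $\mathbb H^N$ consists of the functions $v:\mathbb G^N\to\mathbb R$ such that $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. In particular $v(\emptyset)=0$.

\item \textit{Monotone and convex games}\\
A game $v\in\mathbb H^N$ is \emph{monotone} if $v(g')\le v(g)$ whenever $g'\subseteq g$. It is \emph{convex} if it is monotone and
\[
v(g')-v(g'-\ell)\le v(g)-v(g-\ell)\qquad\text{whenever }\ell\in g'\subseteq g.
\]
These classes are denoted by $\M$ and $\K$. The game $u_{12}$, which has worth $1$ if $12\in g$ and $0$ otherwise, is convex. For $v\in\M$ and disjoint $S,T\subseteq N$, we have
\begin{equation}\label{eq:super}
v(g|_{S\cup T})\ge v(g|_S\cup g|_T)=v(g|_S)+v(g|_T).
\end{equation}

\item \textit{Allocation rules}\\
A rule $Y$ on a class of games assigns a vector $Y(g,v)\in\mathbb R^N$ to each network and each game of the class, and gives zero to isolated players. It is \emph{Linear} if it is linear in $v$. It is \emph{Anonymous} if relabelling the players in $g$ and $v$ relabels the payoffs in the same way. We omit $v$ when it is fixed.

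\item \textit{The $\alpha$-CEM value}\\
The Myerson value $Y^{MV}(g,v)$ is the Shapley value of the coalitional game $S\mapsto v(g|_S)$. Component-wise equal division is given by $Y_i^{CE}(g,v)=v(h)/n(h)$ for $h\in C(g)$ and $i\in N(h)$. The value of \cite{BGKB} is
\[
Y^{\alpha\text{-}CEM}=\alpha Y^{MV}+(1-\alpha)Y^{CE},\qquad \alpha\in[0,1].
\]
\end{itemize}

\begin{example}\label{ex:corridor}
Let $n\ge4$, $v=u_{12}$ and $\alpha<1$, and let $g$ be the path $2,1,3,4,\dots,n$. Under the $\alpha$-CEM value, both the productive player $1$ and the non-productive player $3$ want to cut the path.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Player & Payoff in $g$ & Link deleted & Payoff afterwards\\ \hline
$1$ & $\alpha/2+(1-\alpha)/n$ & $13$ & $1/2$\\
$3$ & $(1-\alpha)/n$ & $34$ & $(1-\alpha)/3$\\ \hline
\end{tabular}
\end{center}
\end{example}

\section{Characterization}\label{sec:char}
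We use three axioms. Each is required at every network and every game of the class under discussion.

\begin{axiom}\textbf{Component Balance}: $\sum_{i\in N(h)}Y_i(g,v)=v(h)$ for all $h\in C(g)$.
\end{axiom}

\begin{axiom}\textbf{Stability} \cite{Myerson}: $Y_i(g-ij,v)\le Y_i(g,v)$ for all $i$ and all $ij\in g$. More generally, for $\rho\ge1$, the rule is \emph{$\rho$-Stable} if $Y_i(g-ij,v)\le\rho\, Y_i(g,v)$ for all such $i$ and $ij$.
\end{axiom}

\noindent A Stable rule has non-negative payoffs, since a player can delete her links one at a time until she is isolated.

\begin{definition}
A \emph{schedule} is a non-increasing function $f:\{2,\dots,n\}\to[0,\infty)$. We put $F(m)=\sum_{k=3}^m f(k)$, so that $F(2)=0$.
\end{definition}

\begin{axiom}\textbf{$f$-Solidarity}: $Y_i(g,v)\ge f(n(h))\,v(h)$ for all $h\in C(g)$ and $i\in N(h)$.
\end{axiom}

\noindent Solidarity level $\sigma$ is the case $f(m)=\sigma/m$. On $\M$ the Myerson value is non-negative, so the $\alpha$-CEM value has level $1-\alpha$.

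\begin{definition}
A schedule $f$ is \emph{sustainable} on a class $\mathbb D$ if some rule on $\mathbb D$ satisfies Component Balance, Stability and $f$-Solidarity. The supremum of the levels $\sigma$ for which $m\mapsto\sigma/m$ is sustainable is denoted by $\sigma^*(\mathbb D)$.
\end{definition}

We begin with the bound, which uses a single game.

\begin{theorem}\label{thm:bound}
Let $\rho\ge1$. If a rule satisfies Component Balance, $\rho$-Stability and $f$-Solidarity for the game $u_{12}$, then
\[
F(m)+f(m)\le\rho-\tfrac12\qquad\text{for all }2\le m\le n.
\]
\end{theorem}

\begin{proof}
For $m=2$, the network $\{12\}$ gives $2f(2)\le1$. Let $m\ge3$, and let $g_0$ consist of the link $12$ and the path $3,4,\dots,m$. By Component Balance, we can write $\{1,2\}=\{a,b\}$ with $Y_a(g_0)\ge\frac12$. Consider $g=g_0+a3$, which is the path $b,a,3,\dots,m$.

Player $a$ can delete the link $a3$, so $\rho Y_a(g)\ge\frac12$. A player $k$ with $3\le k<m$ can delete her link to $k+1$. She is then in a component with $k$ players and worth $1$, so $\rho Y_k(g)\ge f(k)$. The end players $m$ and $b$ each receive at least $f(m)$ in $g$. Adding these inequalities,
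\[
\rho=\rho\sum_{i=1}^mY_i(g)\ge\tfrac12+F(m)+f(m).\qedhere
\]
\end{proof}

\begin{remark}
Worthless links are not the cause of this bound. In the convex game $v(g)=u_{12}(g)+\varepsilon|g|$, with $\varepsilon>0$, every link is strictly productive. The same proof with $\rho=1$ gives $F(m)+f(m)\le\frac12+\varepsilon(m-1)$, and $\varepsilon$ can be arbitrarily small. These games satisfy $v(g)=v(L_i(g))+v(g-L_i(g))$, so they are also zero monotonic, as assumed for the bidding mechanism of \cite{BGKB}.
\end{remark}

For Stable rules, Theorem \ref{thm:bound} gives the necessary condition
\begin{equation}\label{eq:budget}
F(m)+f(m)\le\tfrac12\qquad\text{for all }2\le m\le n.
\end{equation}
To show that it is sufficient on $\K$, we first specify how one unit produced by a link is shared.

Let $\ell=ab$ be a link of a component $h\in C(g)$, and let $m=n(h)$. Define $x(g,\ell)\in\mathbb R^N$ as follows.
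\begin{itemize}
\item Players outside $N(h)$ receive zero.
\item Number the players of $N(h)\setminus\{a,b\}$ by $3,\dots,m$ in order of their distance from $\{a,b\}$, nearest first, breaking ties uniformly at random. Each receives the expected value of $f$ at her number.
\item Let $X_a$ be the set of players other than $a$ who are connected to $a$ in $g-L_b(g)$, and define $X_b$ symmetrically. Then $X_a\cup X_b=N(h)\setminus\{a,b\}$. With $\phi(X)=F(|X|+2)$, put
\begin{equation}\label{eq:xa}
x_a(g,\ell)=\tfrac12-\tfrac12\big[\phi(X_b)+\phi(X_a\cup X_b)-\phi(X_a)\big],
\end{equation}
and define $x_b(g,\ell)$ symmetrically.
\end{itemize}
Thus each end of the link pays the \emph{other} end's Shapley share of the cost of solidarity. This is why neither of them gains by keeping players out.

\begin{proposition}\label{prop:link}
Let $f$ be a schedule satisfying \eqref{eq:budget}, and let $\ell\in h\in C(g)$. Then
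\begin{enumerate}[(i)]
\item $\sum_{i\in N(h)}x_i(g,\ell)=1$, and $x_i(g,\ell)\ge f(n(h))$ for all $i\in N(h)$;
\item $x_i(g+ij,\ell)\ge x_i(g,\ell)$ for every player $i$ and every link $ij\notin g$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The numbered players receive $F(m)$ in total, and each receives at least $f(m)$. By \eqref{eq:xa}, $x_a+x_b=1-F(m)$. The bracket in \eqref{eq:xa} is at most $2F(m)$, so $x_a\ge\frac12-F(m)\ge f(m)$. The same holds for $b$.

(ii) If $i\notin N(h)$, then $x_i(g,\ell)=0$ and the claim follows from (i). Two cases remain.

\noindent\textbf{Case (a)}: $i\in N(h)\setminus\{a,b\}$. Let $d$ and $d'\le d$ be the distances from $\{a,b\}$ to $i$ in $g$ and in $g+ij$. Suppose that $z\ne i$ has distance at most $d'$ in $g+ij$. A shortest path to $z$ cannot pass through $i$, so $z$ has the same distance in $g$.

If $d'=d$, it follows that the players closer than $i$, and the players tied with $i$, are the same in both networks. Her share is then unchanged. If $d'<d$, every player who can precede $i$ in $g+ij$ surely precedes her in $g$. Her largest possible new number is then at most her smallest possible old number. Since $f$ is non-increasing, her share does not fall.

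\noindent\textbf{Case (b)}: $i\in\{a,b\}$, say $i=a$. The new link leaves $X_b$ unchanged and can only enlarge $X_a$. We have
\[
\phi(X_a\cup X_b)-\phi(X_a)=\sum_{r=1}^{|X_b\setminus X_a|}f(|X_a|+2+r).
\]
When $X_a$ grows, neither the number of terms nor any of the remaining terms increases. Hence $x_a$ does not fall.
\end{proof}

\begin{theorem}\label{thm:convex}
A schedule $f$ is sustainable on $\K$ if and only if it satisfies \eqref{eq:budget}. In that case the rule can be chosen Linear and Anonymous. In particular,
\[
\sigma^*(\K)=\frac1{2H_n-3+2/n},
\]
and this level is attained.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:bound}. For sufficiency, form the links of $g$ in a uniformly random order, and let $Sh_\ell(g,v)$ be the expected marginal contribution of $\ell$. Define
\[
Y_i^f(g,v)=\sum_{\ell\in g}Sh_\ell(g,v)\,x_i(g,\ell).
\]
This rule is Linear and Anonymous on $\mathbb H^N$. Component additivity gives $\sum_{\ell\in h}Sh_\ell(g,v)=v(h)$ for $h\in C(g)$. So $Y^f$ is Component Balanced by Proposition \ref{prop:link}(i). For monotone $v$, all $Sh_\ell(g,v)$ are non-negative, and $f$-Solidarity follows from the same statement.

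Let $v$ be convex and $ij\notin g$. A random order of $g+ij$ induces a random order of $g$, and the presence of $ij$ cannot lower the marginal contribution of another link. Hence $Sh_\ell(g+ij,v)\ge Sh_\ell(g,v)$ for $\ell\in g$, as observed by Sprumont \cite{Sprumont}. By Proposition \ref{prop:link}(ii), no term of $Y_i^f$ falls when $ij$ is added, and the new term is non-negative. This proves Stability.

For $f(m)=\sigma/m$, the left side of \eqref{eq:budget} is $\sigma(H_m-\frac32+\frac1m)$. This is non-decreasing in $m$, so the condition for $m=n$ implies all the others and gives the stated level.
\end{proof}

\begin{remark}
The optimal level is $3/4$ for three players, $3/5$ for four, about $0.327$ for ten and about $0.135$ for a hundred. For $f=0$, the rule $Y^f$ is the position value \cite{BOT}. It is therefore a link-based solidarity rule, a kind of rule whose study is suggested in the conclusions of \cite{BGKB}.
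\end{remark}

\begin{remark}
Component Balance and Stability are both needed for the bound. The rule $Y^{CE}$ has level $1$ and is Component Balanced. The rule that pays the whole of $v(h)$ to each member of $h$ has level $1$ and is Stable on $\M$.
\end{remark}

\section{A Rule for Monotone Games}\label{sec:mono}
Without convexity, a new link can lower the contributions of other links, and the preceding proof of Stability fails. We take a different route. First we show that any one player can be made a residual claimant without losing Stability. Next we construct a rule under which her residual is always at least one twelfth of the worth of her component. Finally we select the residual claimants at random.

Throughout this section, games belong to $\M$. Randomization is only a way of writing averages: all our rules assign deterministic payoffs.

\begin{definition}
A rule $Y$ on $\M$ is \emph{decomposable} if $Y_i(g,v)=Y_i(h,v)$ for all $h\in C(g)$ and $i\in N(h)$. It is \emph{regular} if it is decomposable, Component Balanced and Stable.
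\end{definition}

\noindent An average of regular rules, with weights independent of $g$, is regular.

For distinct players $a$ and $k$, let $Z_a^k(g)$ be the set of players connected to $k$ in $g-L_a(g)$. Let
\[
g^{a,k}=g\setminus\{aj:j\in Z_a^k(g)\}
\]
be the network in which $a$ has cut off the side containing $k$. For a rule $Y$, define the rule $R^kY$ by
\begin{equation}\label{eq:R}
(R^kY)_a(g)=Y_a(g^{a,k})\quad(a\ne k),\qquad
(R^kY)_k(g)=v(g)-\sum_{a\ne k}Y_a(g^{a,k}).
\end{equation}
We call $Y_a(g^{a,k})$ the \emph{claim} of $a$. Every player other than $k$ receives her claim, and $k$ receives the rest. Rooting the network at one player is reminiscent of the hierarchical outcomes of Demange \cite{Demange}.

\begin{proposition}\label{prop:R}
If $Y$ is regular, then so is $R^kY$. The two rules agree on components that do not contain $k$.
\end{proposition}

\begin{proof}
If $a$ is not connected to $k$, then $g^{a,k}=g$. This proves the second statement, so the components without $k$ are balanced. The payoffs add up to $v(g)$. Hence the component of $k$ is also balanced, and $k$ receives zero if she is isolated.

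Let $h\in C(g)$ and $a\in N(h)\setminus k$. Player $a$ has the same component in $g^{a,k}$ as in $h^{a,k}$, or is isolated in both. So her payoff is the same in $g$ and $h$. If $k\in N(h)$, the same holds for $k$ by Component Balance. Thus $R^kY$ is decomposable. For Stability there are two cases.

\noindent\textbf{Case (a)}: a player $a\ne k$ adds a link $aj$. The set $Z_a^k(g)$ does not depend on the links of $a$. So $g^{a,k}$ either stays the same or gains the link $aj$, and the claim of $a$ does not fall.

\noindent\textbf{Case (b)}: player $k$ adds a link. Fix $a\ne k$. In $g^{a,k}$, player $a$ is not connected to $k$. By decomposability, deleting the links of $k$ there does not affect her, so
\[
Y_a(g^{a,k})=Y_a\big((g-L_k(g))\setminus\{aj:j\in Z_a^k(g)\}\big).
\]
The new link leaves $g-L_k(g)$ unchanged and can only enlarge $Z_a^k(g)$. The network on the right therefore changes only by losing links of $a$. By the Stability of $Y$, her claim does not rise. This holds for all $a\ne k$, and $v(g)$ does not fall. By \eqref{eq:R}, the payoff of $k$ does not fall.
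\end{proof}

\begin{example}\label{ex:star}
The Myerson value leaves too small a residual. Let $h$ be a star with centre $1$ and $r\ge2$ leaves. Let a network have worth $1$ if player $1$ has a link, and $0$ otherwise. If $k$ is a leaf, the centre claims $1-1/r$, so $(R^kY^{MV})_k(h)=1/r$.
\end{example}

To prevent this, we need a rule that never gives a player more than half of the worth. For $\lambda>0$, consider the coalitions $S\subseteq N$ that maximize $v(g|_S)-\lambda|S|$. Let $\theta_i(g,\lambda)$ be the fraction of them that contain $i$, and put
\[
W_i(g)=\int_0^\infty\theta_i(g,\lambda)\,d\lambda .
\]
The integrand is piecewise constant and vanishes for $\lambda>v(g)$. For convex coalitional games, this parametric maximization is the one behind the lexicographically optimal base of Fujishige \cite{Fujishige} and the egalitarian solution of Dutta and Ray \cite{DR}. We use it without convexity.

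\begin{proposition}\label{prop:W}
The rule $W$ is regular and Anonymous, and $W_i(g)\le v(h)/2$ for all $h\in C(g)$ and $i\in N(h)$.
\end{proposition}

\begin{proof}
Anonymity is clear. Isolated players belong to no maximizer. The objective is a sum over components, so the maximizers are obtained by choosing a maximizer in each component independently. Hence $W$ is decomposable.

For a component $h$, let $\Psi(\lambda)=\max_{S\subseteq N(h)}\{v(h|_S)-\lambda|S|\}$. This function is continuous and piecewise linear. It equals $v(h)$ at $0$ and vanishes for large $\lambda$. Except at its breakpoints, every maximizer has size $-\Psi'(\lambda)$. Therefore
\[
\sum_{i\in N(h)}W_i(h)=-\int_0^\infty\Psi'(\lambda)\,d\lambda=v(h).
\]
A singleton has objective value $-\lambda<0$ and is never a maximizer. So $\theta_i(h,\lambda)\le\frac12\sum_{j}\theta_j(h,\lambda)$, and integration gives $W_i(h)\le v(h)/2$.

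Finally, let $i$ add a link. The objective does not fall at any coalition, and it changes only at coalitions containing $i$. If the maximum rises, all the new maximizers contain $i$. Otherwise, the old maximizers remain, and any additional ones contain $i$. In both cases $\theta_i$ does not fall, which proves Stability.
\end{proof}

We now combine $W$ with marginal contributions. Give the players independent arrival times $\tau_i$, uniform on $[0,1]$, and let $S_s=\{i:\tau_i\le s\}$. Put $t=1/3$.
\begin{itemize}
\item An \emph{early} player, one with $\tau_i\le t$, receives $W_i(g|_{S_t})$.
\item A \emph{late} player, one with $\tau_i>t$, receives $v(g|_{S_{\tau_i}})-v(g|_{S_{\tau_i}\setminus i})$.
\end{itemize}
Let $B_i(g)$ be the expected payoff of player $i$.

\begin{proposition}\label{prop:B}
The rule $B$ is regular and Anonymous. For every connected network $h$ and every $k\in N(h)$,
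\[
(R^kB)_k(h)\ge\frac{v(h)}{12}.
\]
\end{proposition}

\begin{proof}
Anonymity is clear. Fix distinct arrival times. The payoffs are decomposable by Proposition \ref{prop:W} and component additivity. In a component $h$, the early players receive $v(h|_{S_t})$ in total, and the payoffs of the late players add up to $v(h)-v(h|_{S_t})$. An early player cannot lose by adding a link, because $W$ is Stable. For a late player, a new link of hers can only raise the first term of her payoff, and it leaves the second unchanged. Averaging shows that $B$ is regular.

Now fix $h$ and $k$. Write $V=N(h)$ and $u(S)=v(h|_S)$, and consider only players in $V$. For $a\ne k$, let $T_a=V\setminus Z_a^k(h)$. This is the set of players all of whose paths to $k$ contain $a$, and it includes $a$. Put $T_k=V$. By decomposability, the claim of $a\ne k$ is $B_a(h|_{T_a})$.

Let $\Delta_a(X)=u(X\cup a)-u(X\setminus a)\ge0$. Let $e_a=W_a(h|_{S_t\cap T_a})$, which is zero if $a$ is late. The sum of the claims is
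\begin{equation}\label{eq:claims}
\sum_{a\ne k}\E[e_a]+\int_t^1c(s)\,ds,\qquad\text{where }\;c(s)=\sum_{a\ne k}\E\big[\Delta_a(S_s\cap T_a)\big].
\end{equation}
We compare both terms with the polynomial $U(s)=\E[u(S_s)]$, which satisfies $U(1)=v(h)$.

\medskip
\noindent\textbf{Claim 1.} $\sum_{a\ne k}\E[e_a]\le\frac34U(t)$.

For each $a\ne k$, fix a path $\Pi_a$ from $a$ to $k$. Let $p(a)$ be the first player $z\ne a$ on $\Pi_a$ such that $a\in T_z$. Such a player exists, since $k$ qualifies. The part of $\Pi_a$ from $p(a)$ to $k$ avoids $a$, so $p(a)\notin T_a$.

Call $a\ne k$ \emph{exposed} if $a\in S_t$ and $p(a)\notin S_t$. The variable $e_a$ depends only on the arrival times in $T_a$, so it is independent of $\tau_{p(a)}$. Hence
\begin{equation}\label{eq:exposed}
\E\Big[\sum_{a\text{ exposed}}e_a\Big]=\frac23\sum_{a\ne k}\E[e_a].
\end{equation}
For exposed $a$, let $D_a$ be the set of players connected to $a$ in $h|_{S_t\cap T_a}$. By Proposition \ref{prop:W}, $e_a\le u(D_a)/2$.

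We show that these sets are pairwise disjoint. Suppose that $z\in D_a\cap D_b$, where $a\ne b$ are exposed. A path from $z$ to $k$ contains both $a$ and $b$. Say that it reaches $b$ first. Then $b\in T_a$, since otherwise $z$ could reach $k$ through $b$ while avoiding $a$. Thus $a$ lies on $\Pi_b$, and not before $p(b)$. Since $a\in S_t$ and $p(b)\notin S_t$, she lies strictly after $p(b)$.

The set $D_a\cup D_b$ is connected and contained in $S_t$, so it contains a path from $b$ to $a$ that avoids $p(b)$. Continuing along $\Pi_b$ from $a$ gives a walk from $b$ to $k$ that avoids $p(b)$. This contradicts $b\in T_{p(b)}$.

By disjointness and \eqref{eq:super}, $\sum_{a\text{ exposed}}e_a\le u(S_t)/2$. Together with \eqref{eq:exposed}, this proves Claim 1.

\medskip
\noindent\textbf{Claim 2.} $c(s)\le\min\{U'(s),\,U(s)/s\}$ for $0<s\le1$.

Let $a\ne k$ and $a\in X\subseteq V$. By \eqref{eq:super}, $u(X)\ge u(X\cap T_a)+u(X\setminus T_a)$. No link joins $T_a\setminus a$ to $V\setminus T_a$, so $u(X\setminus a)=u((X\cap T_a)\setminus a)+u(X\setminus T_a)$. Subtracting gives
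\begin{equation}\label{eq:delta}
\Delta_a(X\cap T_a)\le\Delta_a(X).
\end{equation}
Neither side depends on whether $a\in X$, so \eqref{eq:delta} holds for all $X\subseteq V$. Differentiating the multilinear extension of $u$ \cite{Owen} along the diagonal gives $U'(s)=\sum_{a\in V}\E[\Delta_a(S_s)]$. Hence $c(s)\le U'(s)$.

Next, list the members of a set $S\subseteq V$ by their distance from $k$ in $h$, farthest first. Let $P_a$ consist of $a$ and her predecessors. For $a\ne k$, every player of $T_a\setminus a$ is strictly farther from $k$ than $a$ is, so $P_a\cap T_a=S\cap T_a$. By \eqref{eq:delta},
\[
\sum_{a\in S\setminus k}\Delta_a(S\cap T_a)\le\sum_{a\in S}\Delta_a(P_a)=u(S).
\]
Take $S=S_s$. The event $a\in S_s$ has probability $s$ and is independent of $\Delta_a(S_s\cap T_a)$. Taking expectations gives $s\,c(s)\le U(s)$, which proves Claim 2.

\medskip
For $t\le s\le1$, Claim 2 yields
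\[
U'(s)-c(s)\ge\max\Big\{0,\;s\Big(\frac{U(s)}s\Big)'\Big\}\ge\frac t4\Big(\frac{U(s)}s\Big)'.
\]
Using \eqref{eq:claims} and Claim 1, we conclude that
\begin{align*}
(R^kB)_k(h)&=\Big(U(t)-\sum_{a\ne k}\E[e_a]\Big)+\int_t^1\big(U'(s)-c(s)\big)\,ds\\
&\ge\frac{U(t)}4+\frac t4\Big(U(1)-\frac{U(t)}t\Big)=\frac{v(h)}{12}.\qedhere
\end{align*}
\end{proof}

It remains to choose the residual claimant. Choosing her uniformly within each component would make the weights of the average depend on the network. We use instead a choice that ignores the network.

\begin{proposition}\label{prop:q}
For every $q\in(0,1]$ there is a regular Anonymous rule $B^q$, with payoffs polynomial in $q$, such that
\[
B_k^q(g)\ge\tfrac1{12}\,q(1-q)^{n(h)-1}\,v(h)\qquad\text{for all }h\in C(g)\text{ and }k\in N(h).
\]
\end{proposition}

\begin{proof}
Select each player of $N$ independently with probability $q$, and put the selected players in a uniformly random order $k_1,\dots,k_r$. Let $B^q$ be the average of the rules $R^{k_1}\cdots R^{k_r}B$, where the empty composition gives $B$. Each of these rules is regular by Proposition \ref{prop:R}. Hence $B^q$ is regular, and it is Anonymous by construction.

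By decomposability, we may take $g=h$. The payoffs of $R^jY$ on subnetworks of $h$ depend only on the payoffs of $Y$ on subnetworks of $h$, and the two coincide there if $j\notin N(h)$. With probability $q(1-q)^{n(h)-1}$, player $k$ is the only selected member of $N(h)$. She then receives $(R^kB)_k(h)\ge v(h)/12$. In all other cases her payoff is non-negative.
\end{proof}

\begin{theorem}\label{thm:monotone}
Let $n\ge4$ and let $f$ be a schedule.
\begin{enumerate}[(i)]
\item If $2f(2)+F(n)\le1/(12e)$, then $f$ is sustainable on $\M$ by an Anonymous rule. In particular, this holds for the level $1/(12eH_n)$.
\item Condition \eqref{eq:budget} is necessary for $f$ to be sustainable on $\M$, and sufficient for $f/49$ to be so.
\item If $f$ is sustainable on $\M$, then $\sum_{k=4}^nf(k)\le2/5$.
\item As $n\to\infty$,
\[
\frac{1/12-o(1)}{\ln n}\le\sigma^*(\M)\le\frac{2/5+o(1)}{\ln n}.
\]
\end{enumerate}
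\end{theorem}

\begin{proof}
(i) Put $f(n+1)=0$ and $w_r=12e\,r\,(f(r)-f(r+1))\ge0$ for $2\le r\le n$. Then $\sum_rw_r=12e\,(2f(2)+F(n))\le1$. The rule
\[
Y=\sum_{r=2}^nw_rB^{1/r}+\Big(1-\sum_{r=2}^nw_r\Big)B
\]
is regular and Anonymous. For $r\ge m$, we have $(1-1/r)^{m-1}\ge(1-1/r)^{r-1}\ge1/e$. By Proposition \ref{prop:q}, each member of a component $h$ with $m$ players receives at least
\[
\sum_{r=m}^n\frac{w_r}{12e\,r}\,v(h)=f(m)\,v(h).
\]
For $f(m)=\sigma/m$, we have $2f(2)+F(n)=\sigma(H_n-\frac12)$, which gives the stated level.

(ii) Necessity follows from Theorem \ref{thm:bound}. Condition \eqref{eq:budget} implies $2f(2)+F(n)\le\frac32$. Since $18e<49$, part (i) applies to $f/49$.

(iii) Let $Y$ sustain $f$, and put $\beta=\sum_{k=4}^nf(k)$. Let $v(g)=1$ if $g$ contains $12$ or $13$, and $v(g)=0$ otherwise. This game belongs to $\M$. Let $Q$ be the path $4,5,\dots,n$, let $g_0=\{12,13\}\cup Q$, and write $y_i=Y_i(g_0)$. Then $y_1+y_2+y_3=1$.

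Consider $g_0+i4$ for $i\in\{1,2,3\}$. Player $i$ receives at least $y_i$. As in the proof of Theorem \ref{thm:bound}, each player $k\ge4$ receives at least $f(k)$. All payoffs are non-negative, so $i=1$ gives
\[
y_1\le1-\beta .
\]
For $i=2$, player $1$ can delete $12$ and reach $g_1=\{13,24\}\cup Q$. Hence
\[
y_2+Y_1(g_1)+\beta\le1 .
\]
To bound $Y_1(g_1)$, add to $g_1$ the link between $3$ and $n$. This gives the path $1,3,n,n-1,\dots,4,2$. On it, player $3$ receives at least $Y_3(g_1)=1-Y_1(g_1)$, and the player in position $k\ge3$ receives at least $f(k)$. Therefore $Y_1(g_1)\ge F(n)\ge\beta$, and so $y_2\le1-2\beta$. Exchanging the roles of $2$ and $3$ gives $y_3\le1-2\beta$. Adding the three bounds yields $1\le3-5\beta$.

(iv) For $f(m)=\sigma/m$, part (iii) says that $\sigma(H_n-\frac{11}6)\le\frac25$. This is the upper bound. For the lower bound, put $\varepsilon=1/(n\ln n)$, and average the rules $B^q$ with the probability density $1/(q\ln(1/\varepsilon))$ on $[\varepsilon,1]$. The average is regular. By Proposition \ref{prop:q}, it gives each member of a component with $m$ players at least the fraction
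\[
\frac1{12\ln(1/\varepsilon)}\int_\varepsilon^1(1-q)^{m-1}\,dq
=\frac{(1-\varepsilon)^m}{12\,m\ln(1/\varepsilon)}
\ge\frac1m\cdot\frac{1-1/\ln n}{12\ln(n\ln n)}
\]
of its worth.
\end{proof}

\begin{remark}
Since $\sigma^*(\K)\sim1/(2\ln n)$, part (iv) shows that monotone games allow strictly less solidarity than convex games for large $n$. Theorem \ref{thm:monotone} also describes the guarantees that can be given for all population sizes at once. Let $f$ be non-negative and non-increasing on $\{2,3,\dots\}$. Then some fixed positive multiple of $f$ is sustainable on $\M$ for every $n$ if and only if $\sum_mf(m)<\infty$. For instance, a share of order $1/(m\ln^2m)$ can be promised to each member of an $m$-player component, but a share of order $1/(m\ln m)$ cannot.
\end{remark}

Finally, suppose that the designer insists on the solidarity level of the $\alpha$-CEM value. The next theorem shows how far the gain from cutting a link can then be reduced.

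\begin{theorem}\label{thm:approx}
Let $n\ge4$ and $\alpha\in(0,1)$, and consider Component Balanced rules on $\M$ with solidarity level $1-\alpha$.
\begin{enumerate}[(i)]
\item If such a rule is $\rho$-Stable, then $\rho\ge\frac12+(1-\alpha)(H_n-\frac32)$.
\item Some such rule is Anonymous and $\rho$-Stable with $\rho=1+12e\,H_n(1-\alpha)/\alpha$.
\item The $\alpha$-CEM value is not $\rho$-Stable for any $\rho<n/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thm:bound}, and part (iii) from player $3$ in Example \ref{ex:corridor}. For (ii), let $Y^*$ be the rule of level $\sigma=1/(12eH_n)$ from Theorem \ref{thm:monotone}(i), so that $Y^{CE}\le Y^*/\sigma$. Put $Y=\alpha Y^*+(1-\alpha)Y^{CE}$. This rule is Anonymous and Component Balanced, and has level $1-\alpha$. For $ij\in g$,
\[
Y_i(g-ij)\le\Big(\alpha+\frac{1-\alpha}\sigma\Big)Y_i^*(g-ij)
\le\Big(\alpha+\frac{1-\alpha}\sigma\Big)Y_i^*(g)
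\le\Big(1+\frac{1-\alpha}{\alpha\sigma}\Big)Y_i(g).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
The $\alpha$-CEM value treats the degree of solidarity as a free parameter. It is no longer free once the players must be willing to keep their links in every network. On both convex and monotone component additive games, a Component Balanced Stable rule can secure a fraction of order $1/\ln n$ of the per capita worth, and no more. The bound already arises on a path with one productive link. For convex games, such paths determine exactly which schedules are sustainable on all networks.

Two questions remain open for monotone games. We have located the leading constant only between $1/12$ and $2/5$. Moreover, our construction relies on the maximization that defines $W$, and we do not know whether a Linear rule can reach the order $1/\ln n$ on this class.

\end{document}
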